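\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\KL}[2]{\mathrm{KL}\left(#1\,\middle\|\,#2\right)}

\begin{document}

\title{Tight limitations of subset-wise information-theoretic generalization bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Information between a learned hypothesis and single training examples controls the mean of the generalization gap, but not its tails.
We ask what information about larger subsets can control.
Given arbitrary limits on the information in subsets of each size, we determine the best possible single-draw and PAC-Bayes bounds for bounded losses, up to a universal constant factor, for every sample size and every failure probability $\delta\le 1/8$.
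The known impossibility of sample-wise bounds is the simplest case.
The general result shows that sample-wise information does not help even in combination with all other subset sizes.
It also gives the optimal bound on the expected squared gap, which answers a question of Harutyunyan, Ver Steeg and Galstyan.
\end{abstract}

\begin{IEEEkeywords}
generalization bounds, mutual information, PAC-Bayes, limited independence
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
A learning algorithm whose output reveals little about its training set cannot overfit much~\cite{russo,xu,bassily}.
The information about the whole training set is often very large or infinite, so later bounds measure it on single examples~\cite{bu} or on subsets of examples~\cite{negrea,blackbox,frey}.
Most of these bounds concern the mean of the generalization gap, which may say little about a given run of the algorithm.

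Harutyunyan, Ver Steeg and Galstyan~\cite{hvg} showed that for single examples this restriction is necessary.
They constructed a hypothesis that is independent of each example and has a constant gap with constant probability.
They also proved that information in pairs of examples controls the expected squared gap, and left open whether their bound can be improved.
More recently, Frey, Zhu and Gastpar~\cite{frey} considered a fixed partition of the training set into blocks.
They showed that a block-sample PAC-Bayes bound with logarithmic dependence on the failure probability cannot in general vanish faster than $1/\log n$, even when their in-expectation bound is $O(n^{-1/2})$.

These results exclude particular forms of bounds, but do not identify the best bound that remains possible.
In this paper we identify it, for all subset sizes and all amounts of information simultaneously.

\subsection{Learning setting}
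A \emph{learning problem} consists of a distribution $P_Z$ on a space $\mathcal Z$, a loss $\ell:\mathcal W\times\mathcal Z\to[0,1]$, and an algorithm $Q_{W|S}$ that maps $S=(Z_1,\dots,Z_n)\sim P_Z^n$ to a random hypothesis $W\in\mathcal W$.
We call the problem \emph{finite and binary} if $\mathcal Z$ and $\mathcal W$ are finite and $\ell$ takes values in $\{0,1\}$.
With $R(w)=\E_{Z\sim P_Z}\ell(w,Z)$ and $r_S(w)=\frac1n\sum_i\ell(w,Z_i)$, put
\[
\Delta=R(W)-r_S(W),\qquad \Delta_S=\E[\Delta\mid S],\qquad
I_m=\binom nm^{-1}\sum_{u\subseteq[n],\,|u|=m}I(W;Z_u),
\]
where $Z_u=(Z_i)_{i\in u}$.
Logarithms are natural, and $\bar x$ is the average of the coordinates of a vector $x$.

\paragraph{Expected generalization gap bounds}
For every $m$ one has $|\E\Delta|\le\sqrt{I_m/(2m)}$, and $m=1$ is the best choice~\cite{xu,bu,negrea,blackbox}.

\paragraph{PAC-Bayes and single-draw bounds}
These bound $\Delta_S$ and $\Delta$, respectively, with probability at least $1-\delta$.
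For $m=n$ there is a bound of order $\sqrt{(I_n/\delta+\log(1/\delta))/n}$~\cite{xu}, and the factor $1/\delta$ is needed~\cite{bassily}.
For $m=1$, the main theorem of~\cite{hvg} states that $I_1=0$ is compatible with $\PP(\Delta\ge1/4)\ge1/2$ when $n$ is a power of two.

\paragraph{Expected squared generalization gap bounds}
For $m\ge2$, the bounds of~\cite{hvg} and~\cite{blackbox} give, respectively,
\begin{equation}\label{eq:old}
\E\Delta^2\le\frac1n+2\sqrt{\frac{I_m}{m}},\qquad \E\Delta^2\le\frac{I_m+\log3}{m}.
\end{equation}
Tail bounds for intermediate $m$ follow from these by Markov's inequality.

\subsection{Our contributions}
A \emph{budget} is a vector $(\eps_1,\dots,\eps_n)\in[0,\infty]^n$, and a problem \emph{obeys} it if $I_m\le\eps_m$ for all $m$.
For $\delta\in(0,1/8]$ and integers $1\le j\le n/2$, define
\begin{align}
A_j&=\min_{2j\le m\le n}\left[\frac{\eps_m}{m\delta}+\frac jm\left(\frac{\eps_m}{\delta^2}\right)^{\frac1{2j}}\right],\qquad
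B_j=\min_{2j\le m\le n}\frac jm\left(\frac{\min\{1,\eps_m+\delta\}}{\delta^2}\right)^{\frac1{2j}},\nonumber\\
\Gamma&=\min\Big\{1,\ \min_{1\le j\le n/2}(A_j+B_j)\Big\},\label{eq:Gamma}
\end{align}
where an empty minimum is $\infty$.
Our main result is that \emph{the smallest number that bounds $\Delta$ with probability at least $1-\delta$ in every problem obeying the budget lies between $\sqrt\Gamma/1000$ and $50\sqrt\Gamma$, and the same is true for $\Delta_S$.}
We have not optimized the constants.

Sec.~\ref{sec:counter} proves the lower bound, using the lemmas of Sec.~\ref{sec:lemmas}.
Sec.~\ref{sec:implications} specializes the result to a single subset size, finds the exact constant for $m=1$, and treats conditional mutual information.
Sec.~\ref{sec:upper} proves the upper bound.
It also shows that the optimal replacement for~\eqref{eq:old} has order $1/n+(\sqrt{I_m}+I_m)/m$.

One special case is close to known results in pseudorandomness.
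If $I_m=0$, then the training losses are $m$-wise independent given $W$, and the tail bounds of~\cite{sss,br} apply.
Their tightness for random signs was studied by Bun and Steinke~\cite{bs} and, for $m\le(n/9)^{1/3}$, by Derksen, Ivanov, Lee and Viola~\cite{dilv}.
Our result has no restriction on $m$, allows nonzero information, and allows constraints on many sizes at once.

\section{Useful lemmas}\label{sec:lemmas}
The first lemma turns a prescribed law of the training losses into a learning problem.
It combines two standard devices, the one-time pad and additive secret sharing.

\begin{lemma}\label{lem:plant}
Let $G$ be a finite abelian group, let $D\subseteq G$, and put $d(x)=\frac{|D|}{|G|}-\frac1n\sum_i\one\{x_i\in D\}$ for $x\in G^n$.
Fix a joint law for $(T,X)$, where $X\in G^n$ and $T$ takes finitely many values with rational probabilities.
For every $\rho>0$, the pair $(T,X)$ can be realized together with a finite and binary learning problem so that:
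\begin{itemize}
\item[(i)] $\KL{P_{W|Z_u=z}}{P_W}\le\KL{P_{X_u}}{\Unif}$ for all $u\subsetneq[n]$ and all $z$;
\item[(ii)] $I(W;S)\le\E_T\,\KL{P_{X|T}}{\Unif}$;
\item[(iii)] $\Delta=d(X)$ and $\Delta_S=\E[d(X)\mid T]$ on an event $F$ that is independent of $(T,X)$ and has probability at least $1-\rho$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $G$ multiplicatively, and let $M$ be a common denominator of the probabilities of $T$.
An example $Z_i=(K_i,Y_i,C_i)$ consists of a key, a label and a share, and is uniform on $[N]\times G\times\mathbb Z_M$.
Hypotheses are functions $w:[N]\to G$, and $\ell(w,(k,y,c))=\one\{w(k)y^{-1}\in D\}$.
Thus $R(w)=|D|/|G|$ for all $w$.
Let $F$ be the event that the keys are distinct, and take $N$ so large that $\PP(F)\ge1-\rho$.

The algorithm computes $T$ as a function of the uniform variable $\sum_iC_i\in\mathbb Z_M$, and draws $X\sim P_{X|T}$.
On $F$ it sets $W(K_i)=X_iY_i$ for all $i$, and draws the other values of $W$ uniformly and independently.
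Off $F$ it draws all values uniformly and independently.
This gives (iii).

For $u\subsetneq[n]$, condition on $Z_u$ and on all the keys.
At least one share is still uniform, so $X$ keeps its law and is independent of the labels outside $u$.
On $F$, the vector $(W(K_i))_{i\in u}$ is a fixed translate of $X_u$, and the remaining values of $W$ are uniform and independent of it.
The divergence of the conditional law of $W$ from the uniform law is therefore $\KL{P_{X_u}}{\Unif}$ on $F$, and zero off $F$.
The case $u=\emptyset$ shows that $P_W$ is uniform.
Averaging over the keys outside $u$ and using convexity gives (i).
Finally, $\KL{Q_{W|S}}{P_W}=\one_F\,\KL{P_{X|T}}{\Unif}$, which gives (ii).
\end{proof}

On $\{\pm1\}^n$, all norms and densities refer to the uniform distribution.
Let $\sigma_k(x)=\sum_{|u|=k}\prod_{i\in u}x_i$, and let $f^{[m]}$ be the function obtained from $f$ by averaging out the last $n-m$ coordinates.
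The functions $\sigma_k^{[m]}$, $k\ge 0$, are orthogonal, with squared norms $\binom mk$.
The next lemma makes a polynomial bounded without changing its low-degree part.
The method, duality followed by hypercontractivity, is that of O'Donnell and Zhao~\cite{oz}.

\begin{lemma}\label{lem:complete}
Let $2r\le n$, and let $p$ be a linear combination of $\sigma_2,\sigma_4,\dots,\sigma_{2r}$.
There is a linear combination $q$ of the $\sigma_{2j}$ with $j>r$ such that $h=p+q$ satisfies
\[
\|h\|_\infty\le e^{2r}\|p\|_2,\qquad \|q^{[m]}\|_2\le(m/n)^{r+1}\|h\|_\infty\quad\text{for all }m\le n.
\]
\end{lemma}
\begin{proof}
Every polynomial $\psi$ of degree at most $2r$ on the cube satisfies $\|\psi\|_2\le e^{2r}\|\psi\|_1$~\cite[Thm.~9.22]{odonnell}.
Hence $|\E[p\psi]|\le e^{2r}\|p\|_2\|\psi\|_1$ for all such $\psi$.
By the Hahn--Banach theorem there is an $h$ with $\|h\|_\infty\le e^{2r}\|p\|_2$ such that $h-p$ is orthogonal to all such $\psi$.
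Averaging $h$ over coordinate permutations and over $x\mapsto-x$ preserves both properties, and gives $q=h-p$ the stated form.
The second inequality follows from $\binom m{2j}\le(m/n)^{2j}\binom n{2j}$ and $\|q\|_2\le\|h\|_2$.
\end{proof}

\begin{lemma}\label{lem:signs}
If $X$ is uniform on $\{\pm1\}^n$ and $b\in[n]$, then $\PP\big(\bar X\ge\sqrt{b/(18n)}\big)>8^{-b}$.
\end{lemma}
\begin{proof}
Partition $[n]$ into $b$ blocks, each of size at least $n/(2b)$.
The sum $\zeta$ over a block of size $s$ is symmetric, with $\E\zeta^2=s$ and $\E\zeta^4\le3s^2$.
By the Paley--Zygmund inequality, $\PP(\zeta\ge\sqrt s/3)\ge\frac12\cdot\frac13(\frac89)^2>\frac18$.
If this event occurs in every block, then $\bar X\ge\sqrt{b/(18n)}$.
\end{proof}

\section{A counterexample for every budget}\label{sec:counter}
\begin{theorem}\label{thm:main}
Let $n\ge1$, let $\delta\in(0,1/8]$, let $(\eps_1,\dots,\eps_n)$ be any budget, and define $\Gamma$ by~\eqref{eq:Gamma}.
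There is a finite and binary learning problem in which
\begin{itemize}
\item[(a)] $I(W;S)\le\eps_n$, and $\KL{P_{W|Z_u=z}}{P_W}\le\eps_{|u|}$ for all $z$ and all $u$ with $0<|u|<n$;
\item[(b)] $I_1=0$, and hence $\E\Delta=0$;
\item[(c)] $\PP\big(\Delta\ge\sqrt\Gamma/1000\big)>\delta$;
\item[(d)] $\PP\big(\Delta_S\ge\sqrt\Gamma/1000\big)>\delta$.
\end{itemize}
\end{theorem}

Consequently, a valid single-draw or PAC-Bayes bound that is a nondecreasing function of $I_1,\dots,I_n$ is at least $\sqrt\Gamma/1000$ at the point $(0,\eps_2,\dots,\eps_n)$.
Since (a) holds for every $z$, using data-dependent divergences for proper subsets does not help.
If only $I_1$ is constrained, then $\Gamma=1$, and we recover the impossibility of sample-wise bounds.

The idea is to bias all training losses in a common random direction on an event of probability about $\delta$.
This creates correlations of every even order among the losses.
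Up to some order $2r$, these correlations may be too large for the budget.
We cancel them exactly by adjusting the law of the losses outside the rare event.
The adjustment creates new correlations of higher order, but by Lemma~\ref{lem:complete} they are hard to see from a small subset.

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Put $\gamma=\Gamma/3$, $y=n\gamma$ and $\kappa=\frac18\log(1/\delta)\ge\frac14$.

Suppose first that $y\le e^8\kappa$.
Take $P_Z$ uniform on $\{\pm1\}$ and a single hypothesis with loss $\one\{z=-1\}$.
Then (a) and (b) are trivial, and $\Delta=\Delta_S=\bar Z/2$.
Let $b=\min\{n,\lceil\kappa\rceil\}$.
Either $b=1$ or $b\le2\kappa$, so $8^{-b}\ge\delta$.
Also $b/n\ge e^{-8}\gamma$.
Lemma~\ref{lem:signs} now gives (c) and (d), because $\frac12e^{-4}/\sqrt{54}>1/1000$.
From now on assume that $y>e^8\kappa$. In particular $n\ge y>700$.

\textbf{The orders to cancel.}
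Call an integer $j\ge1$ \emph{exposed} if some $m$ with $2j\le m\le n$ satisfies both
\begin{equation}\label{eq:exposed}
\eps_m<\delta m\gamma\qquad\text{and}\qquad\eps_m<\delta^2(m\gamma/j)^{2j}.
\end{equation}
If $j$ is exposed, then $A_j<2\gamma$.
Since $A_j+B_j\ge3\gamma$, this forces $B_j>\gamma$, and so
\begin{equation}\label{eq:Bj}
\delta^2(m\gamma/j)^{2j}\le\min\{1,\eps_m+\delta\}\qquad\text{for all }2j\le m\le n.
\end{equation}
Taking $m=n$ shows that $\varphi(j)\le8\kappa$, where $\varphi(t)=t\log(y/t)$.
The function $\varphi$ is concave and exceeds $8\kappa$ at $t=\kappa$ and at $t=y/2$.
Hence no integer in $[\kappa,y/2]$ is exposed.
One such integer is $j_*=\lceil y/e\rceil$.
For each $m\le n$, the function $t\mapsto(m\gamma/t)^{2t}$ decreases on $t\ge y/e$.
So if some $j>j_*$ were exposed, then $j_*$ would be exposed by the same $m$.
Thus all exposed integers are smaller than $\kappa$.

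Let $r$ be the largest exposed integer, or $0$ if there is none.
We record that
\begin{equation}\label{eq:r}
r<\kappa,\qquad\delta<e^{-8r},\qquad\eps_n\ge\delta n\gamma.
\end{equation}
For the last inequality, note that $\varphi(j_*)>8\kappa$ gives $\delta^2(y/j_*)^{2j_*}\ge\delta(y/j_*)^{j_*}\ge\delta\,2^{y/e}\ge\delta y$.
Since $2j_*\le n$, the inequality $\eps_n<\delta y$ would make $j_*$ exposed.

\textbf{The construction.}
Put $c=e^{-7}$, $\theta=\sqrt{c\gamma}$ and $f_\pm(x)=\prod_i(1\pm\theta x_i)$.
Let $\beta$ be the probability of $\{\bar x\ge\theta\}$ under the density $f_+$.
A binomial variable with $n$ trials and success probability greater than $1/n$ is at least its mean with probability greater than $1/4$~\cite{gm}.
Thus $\beta>1/4$, and we can fix a rational $\alpha$ with $2\delta/\beta<\alpha\le8\delta$.

If $r=0$, put $p=q=h=0$ and $f_0=1$.
If $r\ge1$, apply Lemma~\ref{lem:complete} to $p=\alpha\sum_{j=1}^r\theta^{2j}\sigma_{2j}$ to obtain $h=p+q$, and put $f_0=1-h/(1-\alpha)$.
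In this case define
\[
\xi_m=\frac{m\theta^2}{2r},\qquad H_m=\alpha e^{3r}\xi_m^{\,r}.
\]
By~\eqref{eq:r}, $\xi_n>e\kappa/(2r)>1$.
Orthogonality gives
\begin{equation}\label{eq:p}
\|p^{[m]}\|_2^2=\alpha^2\sum_{j=1}^r\theta^{4j}\binom m{2j}
\le\alpha^2\sum_{l=0}^{2r}\frac{(2r\xi_m)^l}{l!}\le\alpha^2e^{2r}\max\{1,\xi_m\}^{2r}.
\end{equation}
Since $m/n=\xi_m/\xi_n\le\min\{1,\xi_m\}$, Lemma~\ref{lem:complete} yields
\begin{equation}\label{eq:q}
\|h\|_\infty\le H_n,\qquad\|q^{[m]}\|_2\le\frac mnH_m\le H_m\min\{1,\xi_m\}.
\end{equation}
For $m\ge2r$, inequality~\eqref{eq:Bj} with $j=r$ gives
\begin{equation}\label{eq:H}
H_m^2\le64\left(\frac{e^3c}{2}\right)^{2r}\delta^2\left(\frac{m\gamma}{r}\right)^{2r}\le\frac1{100}\min\{1,\eps_m+\delta\}.
\end{equation}
In particular $\|h\|_\infty\le1/10$.
Also $\alpha\le8e^{-8}<1/2$ and $h$ has mean zero, so $f_0$ is a density.

In both cases, let $T$ equal $+$, $-$ and $0$ with probabilities $\alpha/2$, $\alpha/2$ and $1-\alpha$.
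Given $T$, let $X$ have density $f_T$.
Then $X$ is exchangeable, with density
\begin{equation}\label{eq:g}
g=1+\alpha\sum_{j>r}\theta^{2j}\sigma_{2j}-q.
\end{equation}
Apply Lemma~\ref{lem:plant} with $G=\{\pm1\}$, $D=\{-1\}$, and $\rho$ so small that $(1-\rho)\alpha\beta/2>\delta$.
Here $d(x)=\bar x/2$.

\textbf{(a).}
We use the inequality $\KL{f}{\Unif}\le\|f-1\|_2^2$ for densities $f$, and distinguish three kinds of sizes $m$.

First, if $m\le2r+1$, then $g^{[m]}=1$ by~\eqref{eq:g}.
Such an $m$ is less than $n$, so Lemma~\ref{lem:plant}(i) applies.

Second, let $m\ge2r+2$, $m\gamma\ge1$ and $\eps_m\ge\delta m\gamma$.
By~\eqref{eq:r}, this case includes $m=n$.
We have
\begin{equation}\label{eq:convex}
\KL{g^{[m]}}{\Unif}\le\E_T\,\KL{f_T^{[m]}}{\Unif}\le\alpha m\theta^2+2\|h^{[m]}\|_2^2.
\end{equation}
The first term is at most $8c\,\eps_m$.
If $r\ge1$, then~\eqref{eq:r}--\eqref{eq:H} and $\delta\le\eps_m$ give
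\[
\|h^{[m]}\|_2^2\le\alpha^2e^{2r}+2H_m^2\le64e^{-6}\delta+\frac{\eps_m+\delta}{50}\le\frac{\eps_m}4 .
\]
So the right side of~\eqref{eq:convex} is at most $\eps_m$.
Now use Lemma~\ref{lem:plant}(i) if $m<n$, and Lemma~\ref{lem:plant}(ii) if $m=n$.

Third, consider any remaining $m$, so that $2r+2\le m<n$.
We claim that
\begin{equation}\label{eq:hidden}
\delta(m\gamma/j)^j\le\sqrt{\eps_m}\qquad\text{for all }r<j\le m/2.
\end{equation}
If $\eps_m<\delta m\gamma$, this holds because $j$ is not exposed.
Otherwise $m\gamma<1$, and the left side is at most $\delta m\gamma\le\sqrt{\delta m\gamma}\le\sqrt{\eps_m}$.

By~\eqref{eq:hidden} and $\binom m{2j}^{1/2}\le(em/(2j))^j$, we have $\|\alpha\theta^{2j}\sigma_{2j}^{[m]}\|_2\le8(ec/2)^j\sqrt{\eps_m}$ for all $j>r$.
If $r\ge1$, then $\xi_m\le cm\gamma/(r+1)$.
So~\eqref{eq:q} and~\eqref{eq:hidden} with $j=r+1$ give
$\|q^{[m]}\|_2\le\alpha e^{3r}\xi_m^{r+1}\le8e^{3r}c^{r+1}\sqrt{\eps_m}\le8c\sqrt{\eps_m}$.
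Altogether,
\[
\|g^{[m]}-1\|_2\le8\sqrt{\eps_m}\Big(c+\sum_{j\ge1}(ec/2)^j\Big)\le\sqrt{\eps_m},
\]
and Lemma~\ref{lem:plant}(i) completes the proof of (a).

\textbf{(b).}
This follows from $g^{[1]}=1$ and Lemma~\ref{lem:plant}(i).

\textbf{(c).}
The event $F\cap\{T=+\}\cap\{\bar X\ge\theta\}$ has probability at least $(1-\rho)\alpha\beta/2>\delta$.
On it, $\Delta\ge\theta/2=\sqrt{\Gamma/(12e^7)}\ge\sqrt\Gamma/1000$.

\textbf{(d).}
On the same event, $\Delta_S=\E[\bar X\mid T=+]/2=\theta/2$.
\end{proof}

\section{Implications for other bounds}\label{sec:implications}
Existing bounds mostly use one subset size.
For them $\Gamma$ has a simpler form, and by Thm.~\ref{thm:upper} below the resulting limitation is tight.

\begin{corollary}\label{cor:single}
Let $m\in[n]$, $\eps\ge0$ and $\delta\in(0,1/8]$.
Under the sole assumption $I_m\le\eps$, the best single-draw and PAC-Bayes bounds are within universal constant factors of $\sqrt{\Gamma_m}$, where
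\[
\Gamma_m=\min\left\{1,\ \frac{\eps}{m\delta}+\min_{1\le j\le m/2}\ j\,\delta^{-1/j}\left(\frac1n+\frac{\eps^{1/(2j)}}{m}\right)\right\}.
\]
\end{corollary}
\begin{proof}
Take $\eps_m=\eps$ and all other entries infinite.
By Thms.~\ref{thm:main} and~\ref{thm:upper}, it suffices to show that $\Gamma\le\Gamma_m\le9\Gamma$.
Put $\lambda=\log(1/\delta)>2$.
We have $A_j=\infty$ for $2j>m$, and $B_j\le j\delta^{-1/j}/n$ for all $j$.
This gives $\Gamma\le\Gamma_m$.

The bound on $B_j$ is an equality unless the minimum defining $B_j$ is attained at $m$.
In that case $B_j\ge\frac jm\delta^{-1/(2j)}\ge\lambda/m$.
So it remains to check that $\Gamma_m\le9(\eps/\delta+\lambda)/m$.
This is trivial if $\lambda>m/2$.
Otherwise take $j=\lfloor\lambda\rfloor$, and use $\delta^{-1/j}\le e^{3/2}<9/2$ and $\eps^{1/(2j)}\le1+\eps/(2j)$.
\end{proof}

For example, take $\eps=0$ and $k=\lfloor m/2\rfloor\ge1$.
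If $k\le\log(1/\delta)$, the best bound has order $\min\{1,\delta^{-1/(2k)}\sqrt{k/n}\}$.
For large $n$, the usual rate $\sqrt{\log(1/\delta)/n}$ is thus guaranteed precisely when $m$ is at least of order $\log(1/\delta)$.
Taking $\delta=(k/n)^k$ with $n\ge8k$, we obtain a hypothesis that is independent of every $m$ examples, yet has $\Delta_S\ge1/3000$ with probability greater than $(k/n)^k$.
So for a fixed block size, the failure of logarithmic dependence on $1/\delta$ found in~\cite{frey} occurs even when all block divergences vanish for all partitions.

Combining sizes can help.
For $n\ge1/\delta$, each of the assumptions $I_4=0$ and $I_n\le\sqrt\delta$ alone gives $\Gamma$ of order $\delta^{-1/2}/n$.
Together they give $\Gamma\le A_2+B_2=O(\delta^{-3/8}/n)$.
By contrast, $\eps_1$ does not occur in~\eqref{eq:Gamma}.
Whatever limits are placed on $I_2,\dots,I_n$, the further assumption $I_1=0$ improves the best bound by at most a constant factor.

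When $I_1=0$ is the only assumption, the answer can be found exactly.
At $t=1/4$, the next result replaces the probability $1/2$ of~\cite{hvg} by the optimal value $3/4$.

\begin{proposition}\label{prop:one}
For all $n\ge2$ and $t\in(0,1)$, the suprema of $\PP(\Delta\ge t)$ and of $\PP(\Delta_S\ge t)$ over problems with $I_1=0$ both equal $1-t$.
They are approached by finite and binary problems.
\end{proposition}
\begin{proof}
Choose $D\subset G$ with $a=|D|/|G|\in[t,1)$.
Let $T=1$ with probability $1-a$, and $T=0$ otherwise.
Given $T$, draw the $X_i$ independently and uniformly from $G\setminus D$ if $T=1$, and from $D$ if $T=0$.
Each $X_i$ is uniform on $G$.
By Lemma~\ref{lem:plant}, $I_1=0$, and $\Delta=\Delta_S=a$ with probability at least $(1-\rho)(1-a)$.
Now let $a\to t$ and $\rho\to0$.

Conversely, $I_1=0$ implies $\E[\Delta\mid W]=0$.
Let $E$ be either of the two events, and put $\pi=\PP(E\mid W)$.
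Since $R(W)-1\le\Delta\le R(W)$,
\[
\E[\Delta\one_E\mid W]\le\min\{\pi R(W),\,(1-\pi)(1-R(W))\}\le\pi(1-\pi).
\]
By Jensen's inequality, $t\,\PP(E)\le\E[\Delta\one_E]\le\PP(E)(1-\PP(E))$.
\end{proof}

Finally, consider conditional mutual information (CMI)~\cite{sz} and its evaluated version~\cite{sz,hd}.
Here $\tilde Z$ is an $n\times2$ array of i.i.d.\ examples, $J$ is an independent uniform element of $\{0,1\}^n$, and $Z_i=\tilde Z_{i,J_i}$.
Let $\Lambda_u$ be the array of losses of $W$ on the rows $\tilde Z_u$.
Independence of $J_u$ and $\tilde Z_u$, together with data processing, gives
\begin{equation}\label{eq:cmi}
I(\Lambda_u;J_u)\le I(\Lambda_u;J_u\mid\tilde Z_u)\le I(W;J_u\mid\tilde Z_u)\le I(W;Z_u).
\end{equation}
So Thm.~\ref{thm:main} limits bounds based on any of these four quantities.
Thm.~\ref{thm:cmi} in the Appendix gives a matching bound for the smallest of them.
Hence $\sqrt\Gamma$ is the optimal rate for all four.

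\section{Matching bounds for $m\ge2$}\label{sec:upper}
\begin{theorem}\label{thm:upper}
If a learning problem obeys a budget, then for every $\delta\in(0,1/8]$,
\[
\PP\big(|\Delta|>50\sqrt\Gamma\big)\le\delta\qquad\text{and}\qquad\PP\big(|\Delta_S|>50\sqrt\Gamma\big)\le\delta.
\]
\end{theorem}

For $x\in\mathbb R^n$ let $s_k(x)=\sigma_k(x)/\binom nk$, and use the corresponding normalization for vectors of other lengths.
If $U$ is a uniformly random $m$-subset of $[n]$ and $k\le m$, then $\E s_k(x_U)=s_k(x)$.
Thus $s_k$ can be estimated without bias from a subset, and we use it in place of the $k$-th power of the gap.
Elementary symmetric polynomials were used for tail bounds in~\cite{sss}, and the case $k=2$ underlies the pairwise bound of~\cite{hvg}.
Part (i) of the next lemma uses the classical argument behind Newton's inequalities; see~\cite{gy,tao} for closely related estimates.

\begin{lemma}\label{lem:sym}
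Let $x\in[-1,1]^n$, and let $k$ be even with $2\le k\le n$. Then
(i) $|s_k(x)|\le(\bar x^2+k/n)^{k/2}$, and
(ii) $s_k(x)\ge(\bar x/2)^k$ whenever $\bar x^2\ge4k/n$.
\end{lemma}

The proof is in the Appendix.
Call a random vector $X\in[-1,1]^n$ \emph{$(m,\eps)$-balanced} if, for $U$ as above and independent of $X$, the law $P$ of $X_U$ satisfies $\KL PQ\le\eps$ for some mixture $Q$ of product distributions on $[-1,1]^m$ with zero-mean coordinates.
We use the Donsker--Varadhan inequality $\E_P\psi\le\KL PQ+\log\E_Qe^\psi$, and the standard fact that
\begin{equation}\label{eq:subg}
\E e^{t\zeta}\le e^{t^2/2}\ \text{ for all }t\in\mathbb R\quad\Longrightarrow\quad\E e^{a\zeta^2/2}\le(1-a)^{-1/2}\ \text{ for all }a\in[0,1).
\end{equation}

\begin{lemma}\label{lem:trunc}
Let $X$ be $(m,\eps)$-balanced, and let $j\ge1$ be an integer with $k=2j\le m$.
Put $\eta=\min\{1,\eps\}$, $L=\log(1/\eta)$, $\tau=\sqrt{8(L+j)/m}$ and $E=\{|\bar X|\le\tau\}$. Then
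\[
\E[\bar X^2\one_{E^c}]\le\frac{20\eps}{m},\qquad\big|\E[s_k(X)\one_E]\big|\le\sqrt\eta\left(\frac{200j}{m}\right)^j.
\]
\end{lemma}
\begin{proof}
Let $Y=X_U$.
Under $Q$, distinct multilinear monomials are orthogonal, so
\begin{equation}\label{eq:null}
\E_Qs_k=0,\qquad\E_Qs_k^2\le\binom mk^{-1}\le(k/m)^k.
\end{equation}
If $\eps=0$, then $\tau=\infty$ and $P=Q$, and both claims follow.

Let $\eps>0$ and $V=m\bar X^2/4$, so that $E=\{V\le2L+k\}$.
Hoeffding's lemma and~\eqref{eq:subg} give $\E_Qe^{m\bar Y^2/4}\le\sqrt2$.
By the Jensen and Donsker--Varadhan inequalities, for every $v\ge0$,
\begin{equation}\label{eq:excess}
\E(V-v)_+\le\E_P(m\bar Y^2/4-v)_+\le\eps+\log(1+\sqrt2e^{-v})\le\eps+\sqrt2e^{-v}.
\end{equation}
At $v=L$ the right side is at most $2.5\eps$.
On $E^c$ we have $V-L\ge\max\{V/2,1\}$.
This proves the first claim, and also shows that $\PP(E^c)\le2.5\eps$.

If $\eps\ge1$, then $L=0$, and Lemma~\ref{lem:sym}(i) gives $|s_k(X)|\le(10j/m)^j$ on $E$.
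So assume that $\eps=e^{-L}<1$.
Then $\PP(V\one_E>k+v)\le2.5e^{-v/2}$ for all $v\ge0$.
Indeed, this probability is zero for $v\ge2L$, and for $v<2L$ the bound follows from~\eqref{eq:excess} and Markov's inequality.
Integrating gives $\E(V\one_E-k)_+^k\le2.5\cdot2^kk!\le1.25(2k)^k$.
Hence $\|V\one_E\|_k\le3.25k$, that is, $\|\bar X^2\one_E\|_k\le13k/m$.

The expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement~\cite[Thm.~4]{hoeffding}.
So, given $X$, the variable $\sqrt m(\bar Y-\bar X)$ satisfies the hypothesis of~\eqref{eq:subg}, and $\E e^{m(\bar Y-\bar X)^2/4}\le\sqrt2$.
With $v^k\le(k/e)^ke^v$, this gives $\|(\bar Y-\bar X)^2\|_k\le2k/m$.
Applying Lemma~\ref{lem:sym}(i) to $Y$, we obtain
\begin{equation}\label{eq:second}
\E[s_k(Y)^2\one_E]\le\big\|\big(2\bar X^2+2(\bar Y-\bar X)^2+k/m\big)\one_E\big\|_k^k\le(31k/m)^k.
\end{equation}

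Let $p$, $q$ and $p'$ be the densities of $P$, $Q$ and $\PP(\{Y\in\cdot\}\cap E)$ with respect to a common dominating measure.
Then $\int(\sqrt p-\sqrt q)^2\le\KL PQ\le\eps$.
Since $p'\le p$, also $\int(\sqrt p-\sqrt{p'})^2\le\int(p-p')\le2.5\eps$.
Thus $\|\sqrt{p'}-\sqrt q\|_2\le3\sqrt\eps$.
By~\eqref{eq:null}, \eqref{eq:second} and the Cauchy--Schwarz inequality,
\begin{align*}
\big|\E[s_k(X)\one_E]\big|=\left|\int s_k\,(p'-q)\right|
&\le\big\|\sqrt{p'}-\sqrt q\big\|_2\Big(\big\|s_k\sqrt{p'}\big\|_2+\big\|s_k\sqrt q\big\|_2\Big)\\
&\le3\sqrt\eps\,\big[(62j/m)^j+(2j/m)^j\big]\le\sqrt\eps\,(200j/m)^j.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:upper}]
Let $X_i=R(W)-\ell(W,Z_i)$, so that $\bar X=\Delta$.
Under $P_WP_{Z_u}$, the coordinates of $X_u$ are independent and have zero mean given $W$.
By data processing and joint convexity of the divergence, $X$ is $(m,\eps_m)$-balanced for every $m$.
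We use nothing else about $X$.

The case $\Gamma=1$ is trivial.
Otherwise $\Gamma=A_j+B_j$ for some $j$.
Let $m$ and $m'$ attain the minima in $A_j$ and $B_j$, and put $k=2j$.
Apply Lemma~\ref{lem:trunc} with $(m,\eps_m)$ and with $(m',\eps_{m'}+\delta)$, and call the resulting parameters $\eta,L,\tau$ and $\eta',L',\tau'$.
The definitions of $A_j$ and $B_j$ give
\begin{equation}\label{eq:AB}
\sqrt\eta\,(j/m)^j\le\delta A_j^j,\qquad\sqrt{\eta'}\,(j/m')^j=\delta B_j^j.
\end{equation}
We split the gap into three parts:
\[
|\bar X|\le\tau'+D_1+D_2,\qquad D_1=|\bar X|\one\{\tau'<|\bar X|\le\tau\},\qquad D_2=|\bar X|\one\{|\bar X|>\tau\}.
\]
Since $\eta'\ge\delta$, we have $\eta'/\delta^2\ge e^{L'}$.
Hence $B_j\ge\frac j{m'}e^{L'/(2j)}\ge(j+L'/2)/m'$, and so $\tau'\le4\sqrt{B_j}$.

If $\tau\le\tau'$, then $D_1=0$.
Otherwise, since $\tau'^2\ge4k/n$, Lemma~\ref{lem:sym}(ii), Lemma~\ref{lem:trunc} and~\eqref{eq:AB} give
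\[
\E D_1^k\le4^j\Big(\E\big[s_k(X)\one\{|\bar X|\le\tau\}\big]-\E\big[s_k(X)\one\{|\bar X|\le\tau'\}\big]\Big)
\le800^j\delta\,(A_j^j+B_j^j)\le\delta(800\Gamma)^j.
\]
Lemma~\ref{lem:trunc} also gives $\E D_2^2\le20\delta A_j$.
By Markov's inequality, each of the events $\{D_1>40\sqrt\Gamma\}$ and $\{D_2>\sqrt{40A_j}\}$ has probability at most $\delta/2$.
Outside them,
\[
|\bar X|\le4\sqrt{B_j}+40\sqrt\Gamma+\sqrt{40A_j}\le(40+\sqrt{56})\sqrt\Gamma\le50\sqrt\Gamma.
\]
By Jensen's inequality, $\E[D_1\mid S]$ and $\E[D_2\mid S]$ satisfy the same moment bounds as $D_1$ and $D_2$.
The same argument therefore bounds $|\E[\bar X\mid S]|$.
\end{proof}

We close with the expected squared gap, for which a direct argument gives small constants.

\begin{theorem}\label{thm:square}
For every learning problem and every $2\le m\le n$,
\begin{equation}\label{eq:square}
\E\Delta^2\le\frac1n+\frac{\sqrt{2I_m}+I_m}{2\sqrt{m^2-1}}.
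\end{equation}
Conversely, every budget is obeyed by a finite and binary problem with
\[
\E\Delta^2\ge10^{-7}\min\left\{1,\ \frac1n+\min_{2\le m\le n}\frac{\sqrt{\eps_m}+\eps_m}{m}\right\}.
\]
\end{theorem}
\begin{proof}
With $X$ as in the previous proof, $\Delta^2\le\frac1n+\frac{n-1}ns_2(X)$.
Moreover, $s_2(X)$ is the average of $\bar X_{u_1}\bar X_{u_2}$ over disjoint sets $u_1,u_2$ of sizes $m_1=\lfloor m/2\rfloor$ and $m_2=\lceil m/2\rceil$.
Under $P_WP_{Z_{u_1\cup u_2}}$ and given $W$, the variables $\zeta_i=2\sqrt{m_i}\,\bar X_{u_i}$ are independent.
They satisfy the hypothesis of~\eqref{eq:subg}, because each coordinate of $X$ lies in an interval of length one.
So under this law, for $0<a<1$,
\[
\log\E e^{a\zeta_1\zeta_2}\le\log\E e^{a^2\zeta_1^2/2}\le-\tfrac12\log(1-a^2)\le\frac{a^2}{2(1-a)}.
\]
Applying the Donsker--Varadhan inequality and averaging over $u_1,u_2$ gives
\[
4\sqrt{m_1m_2}\;\E s_2(X)\le\inf_{0<a<1}\left(\frac{I_m}a+\frac a{2(1-a)}\right)=I_m+\sqrt{2I_m}.
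\]
Since $4m_1m_2\ge m^2-1$, this proves~\eqref{eq:square}.

For the converse, Thm.~\ref{thm:main} with $\delta=1/8$ gives $\E\Delta^2\ge\Gamma/(8\cdot10^6)$.
We have $B_j\ge1/n$ for all $j$.
Also $8\eps+j(64\eps)^{1/(2j)}\ge\eps+\sqrt\eps$, as one sees by treating $\eps\le1$ and $\eps>1$ separately.
Hence $A_j\ge\min_{m\ge2}(\sqrt{\eps_m}+\eps_m)/m$.
\end{proof}

This settles the question left open in~\cite{hvg}.
For $m=2$, the order $1/n+\sqrt{I_2}$ cannot be improved.
For larger $m$, the term $\sqrt{I_m/m}$ improves to $(\sqrt{I_m}+I_m)/m$ and no further.
At $I_m=1/m$, for instance, both bounds in~\eqref{eq:old} have order $1/m$, while the true order is $1/n+m^{-3/2}$.
Taking $\eps_m=m/n$ shows that a bound of the form $O(1/n+I_m/m)$ holds only when $m$ is at least a constant fraction of $n$.

\section{Conclusion}
For bounded losses, the quantity $\Gamma$ describes up to constants what limits on $I_1,\dots,I_n$ imply about the tails of the generalization gap.
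Single examples contribute nothing to it.
Subsets of a fixed larger size give polynomial dependence on $1/\delta$, and logarithmic dependence needs subsets whose size grows with $\log(1/\delta)$.
These are worst-case statements, and the algorithms that attain them are designed to hide what they memorize.
They do not exclude better bounds for restricted classes of algorithms, or for versions of CMI that condition on the entire array $\tilde Z$.

\appendix
It remains to prove Lemma~\ref{lem:sym} and the evaluated CMI bound used in Sec.~\ref{sec:implications}.

\begin{proof}[Proof of Lemma~\ref{lem:sym}]
(i) By Rolle's theorem, the $(n-k)$-th derivative of $\prod_i(t-x_i)$ has $k$ real roots $v_1,\dots,v_k$, counted with multiplicity.
Comparing coefficients shows that $s_l(v)=s_l(x)$ for $l\le k$.
Since $\bar x^2-s_2(x)=\frac1{n-1}\big(\frac1n\sum_ix_i^2-\bar x^2\big)\le\frac1{n-1}$, we get
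\[
\frac1k\sum_{i=1}^kv_i^2=k\bar x^2-(k-1)s_2(x)\le\bar x^2+\frac{k-1}{n-1}\le\bar x^2+\frac kn.
\]
Now apply the AM--GM inequality to $s_k(x)^2=\prod_iv_i^2$.

(ii) We prove by induction on $l\in[n]$ that every $x\in[-1,1]^n$ with $a=\sum_ix_i\ge2\sqrt{nl}$ satisfies
\begin{equation}\label{eq:ratio}
l\,\sigma_l(x)\ge\frac a2\,\sigma_{l-1}(x)>0.
\end{equation}
This is clear for $l=1$.
For $l\ge2$, let $x^{(i)}$ be $x$ with its $i$-th coordinate set to zero. Then
\[
l\,\sigma_l(x)=a\,\sigma_{l-1}(x)-\sum_ix_i^2\,\sigma_{l-2}(x^{(i)}).
\]
The coordinates of $x^{(i)}$ sum to at least $a-1\ge2\sqrt{n(l-2)}$.
So $\sigma_{l-2}(x^{(i)})>0$, trivially for $l=2$ and by induction otherwise.
Using~\eqref{eq:ratio} for $l-1$, the subtracted sum is at most
\[
\sum_i\sigma_{l-2}(x^{(i)})=(n-l+2)\,\sigma_{l-2}(x)\le\frac{2n(l-1)}a\,\sigma_{l-1}(x)\le\frac a2\,\sigma_{l-1}(x).
\]
This proves~\eqref{eq:ratio}.
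As $k$ is even, we may assume that $\bar x\ge2\sqrt{k/n}$.
Multiplying~\eqref{eq:ratio} over $l\le k$ gives $\sigma_k(x)\ge(n\bar x/2)^k/k!$, and $\binom nk\le n^k/k!$ finishes the proof.
\end{proof}

\begin{theorem}\label{thm:cmi}
In the setting of~\eqref{eq:cmi}, suppose that $\binom nm^{-1}\sum_{|u|=m}I(\Lambda_u;J_u)\le\eps_m$ for all $m$.
Then for every $\delta\in(0,1/8]$, each of $|\Delta|$ and $|\Delta_S|$ is at most $75\sqrt\Gamma$ with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
Halving $\delta$ at most doubles $\Gamma$.
It therefore suffices to prove the bound $51\sqrt\Gamma$ with probability at least $1-2\delta$, and we may assume that $\Gamma<1$.

Let $X_i=\ell(W,\tilde Z_{i,1-J_i})-\ell(W,\tilde Z_{i,J_i})$.
Under $P_{\Lambda_u}P_{J_u}$, the coordinates of $X_u$ are independent and symmetric given $\Lambda_u$.
Hence $X$ is $(m,\eps_m)$-balanced for all $m$.
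By the proof of Thm.~\ref{thm:upper}, each of $|\bar X|$ and $|\E[\bar X\mid S]|$ is at most $50\sqrt\Gamma$ with probability at least $1-\delta$.

The difference $\Delta-\bar X$ equals $R(W)$ minus the average loss on $n$ examples that are independent of $W$.
So~\eqref{eq:subg} gives $\E e^{n(\Delta-\bar X)^2}\le\sqrt2$.
By Markov's inequality, with probability at least $1-\delta$,
\[
(\Delta-\bar X)^2\le\frac{\log(\sqrt2/\delta)}n\le\frac{e\log(1/\delta)}{2n}\le\min_j\frac jn\,\delta^{-1/(2j)}\le\min_jB_j\le\Gamma.
\]
By Jensen's inequality, $\E[\Delta-\bar X\mid S]$ satisfies the same exponential moment bound, and hence the same tail bound.
A union bound completes the proof.
\end{proof}

\end{document}
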